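\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{THEOREM}
\newtheorem{remark}{REMARK}
\def\F{{\cal F}}
\def\A{{\cal A}}
\def\B{{\cal B}}
\def\R{{\bf R}}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\C{{\bf C}}
\def\Re{\mathop{\rm Re}}
\def\e{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}

\title{A FREQUENCY CRITERION FOR THE ROBUSTNESS OF ALMOST SURE STABILITY FOR LINEAR IT\^O EQUATIONS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The It\^o equation with constant coefficients
\[ dx=(Ax+bu)\,dt+\sum_j C_jx\,dw_j,\qquad y=Hx, \]
is closed by unmodelled dynamics $u=\Delta y$, where $\Delta$ is a stable deterministic linear time-invariant system of arbitrary finite order. The uncontrollable and unobservable parts of the equation are assumed to be stable in the mean square. It is proved that the loop is almost surely exponentially stable for all $\Delta$ of $H^\infty$ norm less than $r$ if and only if it is exponentially stable in the mean square for all these $\Delta$. This gives a necessary and sufficient frequency condition for almost sure stability to have a positive margin. If the free moments decay exponentially exactly for the orders $0<p<\kappa$, where $1<\kappa\le2$, then the margin against perturbations of order at most $N$ is $N^{1/2-1/\kappa+o(1)}$.
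\end{abstract}

We study the system
\begin{equation}\label{plant}
dx=(Ax+bu)\,dt+\sum_{j=1}^d C_jx\,dw_j,\qquad y=Hx,
\end{equation}
\begin{equation}\label{pert}
\dot\xi=F\xi+F_1y,\qquad u=F_2\xi+F_3y .
\end{equation}
Here $x\in\R^n$, $w$ is a standard Wiener process with filtration $\F_t$, all matrices are real and constant, and $F$ is a Hurwitz matrix. We call (\ref{pert}) a \emph{perturbation} and denote it by its transfer function $\Delta(s)=F_3+F_2(sI-F)^{-1}F_1$. Its \emph{order} is the dimension of $\xi$. Its norm $\|\Delta\|$ is the supremum over $\lambda\in\R$ of the largest singular value of $\Delta(i\lambda)$. We write $|z|$ for the Euclidean norm of a vector or matrix, and $|z|_p=(\E|z|^p)^{1/p}$. A subscript $p$ on another seminorm has the same meaning.

Let $\Phi(t,s)$ be the transition matrix of (\ref{plant}) for $u=0$, let $\Phi(t)=\Phi(t,0)$, and put
\[
L=\lim_{t\to\infty}t^{-1}\log|\Phi(t)|\quad\mbox{(a.s.)},\qquad
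\Lambda(p)=\lim_{t\to\infty}t^{-1}\log\E|\Phi(t)|^p .
\]
The equation is \emph{almost surely stable} if $L<0$, and \emph{stable in the mean square} if $\Lambda(2)<0$. The exponents of the loop (\ref{plant}), (\ref{pert}) are denoted by $L(\Delta)$ and $\Lambda(p,\Delta)$.

A subspace is called \emph{invariant} if it is invariant under $A$ and all the $C_j$. The free equation induces an equation on such a subspace and on the quotient by it. Let $X_c$ be the smallest invariant subspace containing the columns of $b$, and let $X_o$ be the largest invariant subspace in $\ker H$. We make the following assumption.

\medskip
(H) \emph{The equations induced on $\R^n/X_c$ and on $X_o$ are stable in the mean square.}
\medskip

\noindent It holds, for instance, if $(A,b)$ is controllable and $(H,A)$ is observable, or if $\Lambda(2)<0$.

The frequency theory of (\ref{plant}) is a mean-square theory. This applies to the stability criteria of Willems and Blankenship (1971) and Levit and Yakubovich (1972), to the optimal control criterion of Dokuchaev (1984), and to the robustness bounds of Hinrichsen and Pritchard (1998). It has long been objected that one observes individual paths, and that mean-square stability asks for much more than their decay; see Kozin (1969), Khasminskii (2012), and Smith and Bamieh (2019).

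We show that under (H) the difference disappears as soon as stability is required for an open ball of perturbations. The almost sure and mean-square stability radii are equal (Theorem~\ref{T2}). For equations with $\Lambda(1)<0\le\Lambda(2)$, we also find the exact power of the order of $\Delta$ at which the almost sure margin is lost (Theorem~\ref{T3}).

Earlier robustness results for pathwise stability concern other classes of perturbations, such as short delays (Appleby and Mao (2005)) and perturbations bounded in terms of the current state (Moldenhauer et al.\ (2026)). Cheng, Liu and Zhang (2022) give examples in which decaying time-dependent perturbations change the sign of an exponent. The special role of the first moment under weak coupling is familiar from Derrida and Hilhorst (1983). The principle that boundedness in probability can force moment bounds goes back to Nikishin (1970). We do not use these results.

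From Dokuchaev (1984) we take the idea of measuring the response to a \emph{deterministic} control by the noise injected along the mean trajectory. We then construct a perturbation whose output is almost deterministic on bounded time intervals. Its frequencies are chosen by a theorem of Bourgain (1989). The matching lower bound rests on a multiplier theorem of Coifman, Rubio de Francia and Semmes (1988).

Let $g(s)=(sI-A)^{-1}$ and $\chi(s)=\det(sI-A)$. For a Hurwitz matrix $A$ we use the operator of Dokuchaev (1984),
\begin{equation}\label{T}
T(\Theta)=\frac1{2\pi}\sum_j\int_{-\infty}^\infty C_j^\top g(i\lambda)^*\,\Theta\,g(i\lambda)C_j\,d\lambda .
\end{equation}
Let $\A$ be the algebra generated by $I$, $A$ and the $C_j$, and let $\B$ be a basis of $\A$ containing $I$. We need four standard facts.

(I) The function $\Lambda$ is convex, $\Lambda(0)=0$, and $\Lambda(p)/p\downarrow L$ as $p\downarrow0$. Also $\E|\Phi(t)|^p\ge e^{t\Lambda(p)}$. These follow from submultiplicativity and H\"older's inequality; cf.\ Arnold (1984).

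(II) Each of $L$ and $\Lambda(p)$ is the larger of its values on an invariant subspace and on the quotient. This follows by multiplying out independent block triangular matrices.

(III) $\Lambda(2)<0$ if and only if $A$ is Hurwitz and the spectral radius of $T$ is less than one. The latter condition means that $\Theta=I+T(\Theta)$ has a positive definite solution. See Damm (2004).

(IV) $\Phi(t)=\sum_{B\in\B}\phi_B(t)B$, where the processes $\phi_B$ are linearly independent on $[0,1]$. Indeed, suppose that a linear functional $\ell$ on $\A$ annihilates $\Phi(t)$ for $t\le1$. By It\^o's formula so do $\ell(A\,\cdot)$ and $\ell(C_j\,\cdot)$. Iterating and setting $t=0$ gives $\ell=0$.

\medskip
\textbf{1.} We begin with the construction of destabilizing perturbations, on which the other results depend.

\begin{theorem}\label{T1}
Suppose that (H) holds, $L\le0$, and $\Lambda(p)>0$ for some $p\in[1,2)$. Then for every sufficiently large $N$ there is a perturbation of order at most $N$ such that
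\[ \|\Delta\|\le N^{1/2-1/p},\qquad L(\Delta)>0 . \]
If $p=1$, there are perturbations with $L(\Delta)>0$ of one fixed order and of arbitrarily small norm.
\end{theorem}

PROOF. The perturbation will be a bank of weakly damped resonators. It stores the energy of the noise term and returns it as a weak control spread over a long interval. Rare large responses to this control supply more energy than the damping removes.

\smallskip
a) \emph{Reduction to one input and one output.} For a column $b'$ of $b$ and a row $H'$ of $H$, consider the system induced on
\begin{equation}\label{subq}
\A b'/(\A b'\cap X_o'),
\end{equation}
where $X_o'$ is the largest invariant subspace in $\ker H'$. The space $X_c$ is the sum of the spaces $\A b'$. The space $\A b'/(\A b'\cap X_o)$ embeds in the direct sum over $H'$ of the spaces (\ref{subq}). By (H) and (II), whenever $0<p\le2$ and $\Lambda(p)\ge0$, one of the systems (\ref{subq}) therefore has the same value of $\Lambda(p)$ as (\ref{plant}). Its almost sure exponent is at most $L$.

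The loop formed by this system and a scalar $\Delta$ is a subquotient of the loop formed by (\ref{plant}) with $\Delta$ placed in the corresponding entry. Thus we may assume that $u$ and $y$ are scalar, $\A b=\R^n$ and $X_o=0$.

\smallskip
b) \emph{Deterministic controls.} In this step the positive constants $c,K$ depend only on the system and on $p$. By (II) there is a largest invariant subspace $Z$ on which $\Lambda(p)\le0$, and $Z\ne\R^n$. Every nonzero invariant subspace of $\R^n/Z$ has $\Lambda(p)>0$. Put $[x]={\rm dist}(x,Z)$. We claim that, for some $\gamma>0$,
\begin{equation}\label{grow}
n_t(x):=[\Phi(t)x]_p\ge ce^{\gamma t}[x]\qquad(\forall t\ge0,\ \forall x).
\end{equation}
By (IV), each $B\in\B$ equals $\E\int_0^1\psi_B(s)\Phi(s)ds$ for some bounded scalar process $\psi_B$. Since $n_t$ is a seminorm, Jensen's inequality and the Markov property give
\[ n_t(Bx)\le K\int_0^1n_{t+s}(x)\,ds . \]
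The vectors $Bx$ span an invariant subspace, so $n_t(x)$ is unbounded in $t$ if $[x]\ne0$. By compactness there is a $t_0$ such that every $x$ satisfies $n_s(x)\ge2[x]$ for some $s\in[1,t_0]$. By the Markov property, the positive continuous function $m(t)=\min_{[x]=1}n_t(x)$ satisfies $m(t)\ge2\min_{1\le s\le t_0}m(t-s)$ for $t\ge t_0$. This proves (\ref{grow}).

Let $f$ be a bounded continuous deterministic control. Let $\hat x$ solve (\ref{plant}) with $u=f$ and $\hat x(0)=x$. Its mean $\bar x$ satisfies $\dot{\bar x}=A\bar x+bf$. With $\rho=|A|+1$, define the seminorm
\begin{equation}\label{v}
v(x,f)=\Big(\int_0^\infty e^{-2\rho t}\sum_j[C_j\bar x(t)]^2dt\Big)^{1/2}.
\end{equation}
On a subquotient where all the $C_j$ vanish, $\Lambda(p)$ is $p$ times the almost sure exponent, hence is nonpositive. So $\R^n/Z$ has no nonzero invariant subspace of this kind. It follows that
\begin{equation}\label{vb}
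c[x]\le v(x,0)\le K[x],\qquad v(0,f)\le K\sup|f| .
\end{equation}
Since $[b]\ne0$, we have $v(b,0)>0$. Hence there are an index $j_0$ and a unit vector $z\perp Z$ such that
\begin{equation}\label{z}
z^\top C_{j_0}g(s)b\not\equiv0 .
\end{equation}

For a positive integer $t_1$ put $\hat v=v(\hat x(t_1),f(t_1+\cdot))$. Jensen's inequality, and then (\ref{vb}) and the triangle inequality, give
\begin{equation}\label{jen}
v(\bar x(t_1),f(t_1+\cdot))\le|\hat v|_p,\qquad[\hat x(t_1)-\bar x(t_1)]_p\le K|\hat v|_p .
\end{equation}
Let ${\cal G}_k$ be generated by the increments of $w$ after time $k$. For integers $0\le k<t_1$,
\[
\E(\hat x(t_1)\,|\,{\cal G}_k)-\E(\hat x(t_1)\,|\,{\cal G}_{k+1})=\Phi(t_1,k+1)\,\tilde x(k+1),
\]
where $d\tilde x=A\tilde x\,dt+\sum_jC_j(\tilde x+\bar x)\,dw_j$ and $\tilde x(k)=0$. Put $\omega_k^2=\int_k^{k+1}\sum_j[C_j\bar x]^2dt$. By It\^o's formula,
\[ \frac d{dt}\E[\tilde x]^2\ge-K\E[\tilde x]^2+\frac12\sum_j[C_j\bar x]^2, \]
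so $[\tilde x(k+1)]_2\ge c\omega_k$. The Burkholder and Gronwall inequalities give $[\tilde x(k+1)]_4\le K\omega_k$. Hence $[\tilde x(k+1)]_p\ge c\omega_k$ by H\"older's inequality. Now (\ref{grow}), (\ref{jen}) and independence yield $\omega_k\le Ke^{-\gamma(t_1-k)}|\hat v|_p$. Consequently
\[
v(x,f)\le\sum_{k<t_1}e^{-\rho k}\omega_k+e^{-\rho t_1}|\hat v|_p\le Kt_1e^{-\min(\gamma,\rho)t_1}|\hat v|_p .
\]
Fix $t_1$ so large that $|\hat v|_p\ge4v(x,f)$ for all $x$ and $f$.

For this $t_1$ we also have $|\hat v|_2\le Kv(x,f)$, by Gronwall's inequality applied to $\hat x-\bar x$. We interpolate the moment of order $p$ between the orders $\alpha<p$ and $2$, with $\alpha$ close to $p$. This gives a number $\alpha\in(0,p)$ such that
\begin{equation}\label{expand}
|\hat v|_\alpha\ge2v(x,f)\qquad(\forall x,\ \forall f).
\end{equation}
A change of the unit of time preserves the norm and order of a perturbation and the sign of $L(\Delta)$. It changes only the constants in (\ref{v}) and (\ref{vb}). We therefore assume that $t_1=1$.

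\smallskip
c) \emph{The perturbation.} For the first assertion of the theorem, choose $q>2$ so close to $2$ that
\begin{equation}\label{q}
\frac q2\Big(1-\frac1\alpha-\frac1q\Big)<\frac12-\frac1p .
\end{equation}
For the second assertion, where $\alpha<1$, take $q=\infty$. In both cases $1/\alpha+1/q>1$.

We shall choose, in this order, a number $\theta\in(0,1)$, an integer $J$, a number $\mu\in(0,0.1)$ and a large integer $P$. From now on $c_0,K_0$ depend only on the system, $K_\theta$ may also depend on $\theta$, and $c,K$ may also depend on $p,\alpha,q,\theta,J$. None of them depends on $\mu$, $P$ or the initial state. All estimates are asserted for sufficiently large $P$. We require that $J>n+|A|$ and that the function (\ref{z}) have no zeros in $|s|\ge J$.

By Bourgain (1989), Theorem 1, for $2<q<\infty$ and every $P$ there is a set $S\subset\{0,\dots,P-1\}$ with $\lceil P^{2/q}\rceil$ elements such that
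\begin{equation}\label{bour}
\Big\|\sum_{h\in S}z_he^{iht}\Big\|_{L^q(0,2\pi)}\le K_q\Big(\sum_{h\in S}|z_h|^2\Big)^{1/2}\qquad(\forall z_h\in\C),
\end{equation}
where $K_q$ depends only on $q$. For $q=\infty$ we take $S=\{0\}$.

Let $\nu=(l,h)$ run over the pairs with $J\le l<2J$ and $h\in S$, and let $M=J\lceil P^{2/q}\rceil$ be their number. Put
\[
s_\nu=-\frac\mu P+2\pi i\Big(l+\frac hP\Big),\qquad c_\nu=(-1)^l\binom{J-1}{l-J}\chi(s_\nu),
\]
\[
\e=P^{-1/\alpha}\log P,\qquad\e_1=\e M^{1/2}.
\]
Then $c\le|c_\nu|\le K$ and, as $P\to\infty$,
\begin{equation}\label{lim}
M/P\to0,\qquad P\e^2\to0,\qquad\e_1\to0,\qquad P\e^\alpha\to\infty .
\end{equation}
The matrix $\chi(s)g(s)$ is a polynomial of degree less than $J-1$, so its finite difference of order $J-1$ vanishes. Hence
\begin{equation}\label{cancel}
\sum_\nu c_\nu g(s_\nu)=0 .
\end{equation}

The perturbation has the complex states $\xi_\nu$, so its real order is $2M$:
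\begin{equation}\label{bank}
\dot\xi_\nu=s_\nu\xi_\nu+M^{-1/2}\big(y-Hg(s_\nu)b\,u\big),\qquad u=\e\Re\sum_\nu c_\nu\xi_\nu .
\end{equation}
Its transfer function is $Q/(1+Q_1)$, where
\[
Q(s)=\frac{\e}{2M^{1/2}}\sum_\nu\Big(\frac{c_\nu}{s-s_\nu}+\frac{\bar c_\nu}{s-\bar s_\nu}\Big)
\]
and $Q_1$ is obtained on replacing $c_\nu$ by $c_\nu Hg(s_\nu)b$. Its characteristic polynomial is $(1+Q_1(s))\prod_\nu(s-s_\nu)(s-\bar s_\nu)$. The imaginary parts of the poles of $Q$ are at least $2\pi/P$ apart. Therefore
\[
|Q(s)|+|Q_1(s)|\le K\e M^{-1/2}P(\mu^{-1}+\log P)\qquad(\Re s\ge0),
\]
and the right side tends to zero. So for large $P$ the system (\ref{bank}) is stable and
\begin{equation}\label{norm}
\|\Delta\|\le P^{1-1/\alpha-1/q}\log^3P .
\end{equation}

It remains to prove that $L(\Delta)>0$ for all large $P$. Indeed, for $q<\infty$ we then take the largest $P$ with $2M\le N$. This $P$ is of order $N^{q/2}$, and (\ref{q}), (\ref{norm}) give the first assertion. For $q=\infty$ the order is $2J$ for every $P$, which gives the second.

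Define $\beta:\R^n\to\C^M$ by $(\beta x)_\nu=M^{-1/2}Hg(s_\nu)x$. Put $D={\rm diag}(s_\nu)$, $\eta=\xi+\beta x$ and
\[ f_\eta(t)=\e\Re\sum_\nu c_\nu e^{s_\nu t}\eta_\nu . \]
Since $I+g(s)A=sg(s)$, and by (\ref{cancel}), the loop consists of (\ref{plant}) and
\begin{equation}\label{eta}
d\eta=D\eta\,dt+\sum_j\beta C_jx\,dw_j,\qquad u(t)=f_{\eta(t)}(0).
\end{equation}
Thus
\[ \zeta(t)=e^{-Dt}\eta(t)-\eta(0)=\sum_j\int_0^te^{-Ds}\beta C_jx(s)\,dw_j(s) \]
is a martingale, and
\begin{equation}\label{shift}
f_{\eta(t)}(s)=f_{\eta(0)}(t+s)+f_{\zeta(t)}(t+s).
\end{equation}

For all $\eta$ we have $\sup_{t\ge0}|f_\eta(t)|\le K\e_1|\eta|$ and
\begin{equation}\label{flat}
\int_0^Pf_\eta^2\,dt\le KP\e^2|\eta|^2,\qquad\int_0^P|f_\eta|^\alpha dt\ge cP\e^\alpha|\eta|^\alpha .
\end{equation}
To see this, note that the frequencies are distinct positive multiples of $2\pi/P$, and that $e^{-\mu t/P}$ lies between $e^{-0.1}$ and $1$. So the $L^2$ norm of $f_\eta$ for the measure $dt/P$ is comparable with $\e|\eta|$. By (\ref{bour}), applied for each $l$, its $L^q$ norm is at most $K\e|\eta|$. H\"older's inequality then gives the lower bound in $L^\alpha$. The same proof applies if the $c_\nu$ are replaced by any numbers with moduli between $c$ and $K$.

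\smallskip
d) \emph{The energy over a unit interval.} Define the Euclidean seminorms
\[
\la x\ra^2=\sum_j\sum_{B\in\B}|\beta C_jBx|^2,\qquad W^2=|\eta|^2+\theta^2\la x\ra^2 .
\]
Since $\B$ is a basis of an algebra, and by (IV),
\begin{equation}\label{alg}
\la Ax\ra+\la C_jx\ra+|\beta C_jx|\le K_0\la x\ra,\qquad
\E\int_0^1\sum_j|\beta C_j\Phi(t)x|^2dt\ge c_0\la x\ra^2 .
\end{equation}
It is essential that these constants do not depend on $J$. We also have
\begin{equation}\label{cmp}
c[x]\le\la x\ra\le K|x|,
\end{equation}
\begin{equation}\label{bessel}
\int_0^1|\eta^*e^{-Dt}\beta x|^2dt\le K_0J^{-1}|\eta|^2|\beta x|^2 .
\end{equation}

For (\ref{cmp}), interpolate the polynomial $\chi(s)Hg(s)x$ at the $J$ nodes with a given $h$. This shows that $|\beta x|^2$ is comparable with $\sum_{k<n}|HA^kx|^2$. So $\la x\ra$ is comparable with a fixed seminorm, which vanishes only if $H\A C_j\A x=0$ for all $j$. Since $X_o=0$, the $C_j$ then vanish on $\A x$, and hence $x\in Z$.

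For (\ref{bessel}), fix $h$. The functions $e^{2\pi ilt}$ are orthonormal on $[0,1]$. So the terms with this $h$ contribute at most
\[ K_0\Big(\sum_l|\eta_{lh}|^2\Big)^{1/2}\max_l|(\beta x)_{lh}| \]
to the $L^2$ norm. The numbers $|\chi(s_\nu)|$ differ by at most a factor $K_0$, and $\chi(s_{lh})(\beta x)_{lh}$ is a polynomial in $l$ of degree less than $n$. Equivalence of norms on such polynomials and convergence of Riemann sums give
\[ \max_l|(\beta x)_{lh}|^2\le K_0J^{-1}\sum_l|(\beta x)_{lh}|^2 . \]
Summing over $h$ with the Cauchy inequality proves (\ref{bessel}).

For a nonrandom initial state put $a=\la x(0)\ra$ and $\varphi^2=\int_0^1f_{\eta(0)}^2dt$. By (\ref{shift}), (\ref{alg}) and the Burkholder and Gronwall inequalities, for $t\le1$,
\begin{equation}\label{loc}
\la x(t)\ra_8+|\zeta(t)|_8\le K(a+\varphi),\qquad|u(t)-f_{\eta(0)}(t)|_8\le K\e_1(a+\varphi).
\end{equation}
We show that $\theta$ and $J$ can be chosen so that $W(0)=1$ implies
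\begin{equation}\label{log}
\E\log W(1)^2\ge\tfrac12\theta^2a^2-K\varphi^2-2\mu/P .
\end{equation}

Let $W(0)=1$, so that $a\le1/\theta$ and $\varphi\le K\e_1$. Let $x^0(t)=\Phi(t)x(0)$, and let $\zeta^0$ be the integral $\zeta$ formed with $x^0$. Put $x'=x-x^0$ and $\zeta'=\zeta-\zeta^0$. In the rest of this step an omitted time argument equals $1$. By (\ref{alg}) and (\ref{loc}),
\begin{equation}\label{split}
\la x^0\ra_8+|\zeta^0|_8\le K_0a,\qquad\la x'\ra_8+|\zeta'|_8\le\delta:=K(\varphi+\e_1a)\le1 .
\end{equation}

Put $V(t)=|\eta(0)+\zeta(t)|^2+\theta^2\la x(t)\ra^2$. Then $W(1)^2\ge e^{-2\mu/P}V$. For large $P$ we have $\la bu(t)\ra\le V(t)^{1/2}$. By (\ref{alg}), the drift and diffusion coefficients of $V(t)$ are then bounded by $K_\theta V(t)$. So $V(t)$ stays positive, and $|V^{-1}|_4+|\log V|_2\le K_\theta$. Together with (\ref{split}) this gives
\[ |V^{-1}-1|_2\le|V^{-1}|_4\,|V-1|_4\le K_\theta(a+\delta). \]

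Write $V=U+\Xi$, where
\[ U=|\eta(0)|^2+|\zeta|^2+\theta^2\la x\ra^2\ge V/2,\qquad\Xi=2\Re\eta(0)^*\zeta . \]
We have $\E\,\Xi=0$. Expanding $\Phi(t)$ in the basis $\B$ and using the It\^o isometry and (\ref{bessel}), we get $|\Xi|_2\le K_0J^{-1/2}a+2\delta$. Since $\log(V/U)\ge\Xi/V$,
\begin{equation}\label{l1}
\E\log V-\E\log U\ge\E\,\Xi(V^{-1}-1)\ge-K_\theta(J^{-1/2}a+\delta)(a+\delta).
\end{equation}

Next put
\[ U'=|\zeta'|^2+\theta^2\la x'\ra^2,\qquad U^0=|\eta(0)|^2+\tfrac12|\zeta^0|^2+\tfrac12\theta^2\la x^0\ra^2 . \]
Then $U^0\le U+U'$, and hence
\begin{equation}\label{l2}
\E\log U\ge\E\log U^0-\E(U'/U)\ge\E\log U^0-K_\theta\delta^2 .
\end{equation}

If $a=0$, then $U^0=1$. If $a>0$, put $Y_1=|\zeta^0|^2/(2a^2)$ and $Y_2=\la x^0\ra^2/(2a^2)$. Since $|\eta(0)|^2=1-\theta^2a^2$, concavity gives
\[ \log U^0\ge\theta^2a^2\log(\theta^{-2}Y_1+Y_2). \]
By (\ref{alg}) we have $\E Y_1\ge c_0$ and $\E Y_1^2\le K_0$, and It\^o's formula gives $\E|\log Y_2|\le K_0$. After decreasing $c_0$, the Paley--Zygmund inequality gives $\P(Y_1\ge c_0)\ge c_0$. So we can fix $\theta$, depending only on the system, such that $\E\log(\theta^{-2}Y_1+Y_2)\ge1$. Thus $\E\log U^0\ge\theta^2a^2$. With (\ref{l1}) and (\ref{l2}) this yields
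\[ \E\log V\ge\theta^2a^2-K_\theta(J^{-1/2}a^2+a\delta+\delta^2). \]
Fix $J$ so large that $K_\theta J^{-1/2}\le\theta^2/4$. Since $\e_1\to0$, Young's inequality now gives (\ref{log}).

\smallskip
e) \emph{The energy over a period.} Let $a_k,\varphi_k,W_k$ be the values of $a,\varphi,W$ for the state at the integer time $k$, and let $W_0=1$. Let $\tau$ be the smaller of $P$ and the first $k$ with $W_k\notin[1/2,2]$. Put
\[ \Sigma=\E\sum_{k<\tau}(a_k^2+\varphi_k^2). \]
By (\ref{loc}), the Markov property and orthogonality of martingale increments,
\begin{equation}\label{mart}
\E|\zeta(\tau)|^2+\E a_\tau^2\le K\Sigma .
\end{equation}
On the event $k<\tau$ we have $\zeta(k)=\E(\zeta(\tau)|\F_k)$. So Jensen's inequality and (\ref{flat}) give
\begin{equation}\label{drift}
\E\sum_{k<\tau}\int_k^{k+1}f_{\zeta(k)}^2dt\le\E\int_0^Pf_{\zeta(\tau)}^2dt\le KP\e^2\Sigma .
\end{equation}
By (\ref{shift}) it follows that $\E\sum_{k<\tau}\varphi_k^2\le KP\e^2(1+\Sigma)$. Apply (\ref{log}) to the state at time $k$ divided by $W_k$, and sum over $k<\tau$. We get
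\begin{equation}\label{cycle}
\E\log W_\tau^2\ge\tfrac18\theta^2\Sigma-KP\e^2(1+\Sigma)-2\mu .
\end{equation}

We claim that there is a $\sigma>0$, independent of $\mu$, such that for large $P$
\begin{equation}\label{act}
\Sigma\ge\sigma\quad\mbox{for every initial state with }W_0=1 .
\end{equation}
Suppose that $\Sigma<\sigma$, where $\sigma$ is small. Then $a_0^2<\sigma$, so $|\eta(0)|\ge0.9$. If $\tau<P$, then either $|\zeta(\tau)|\ge0.1$ or $a_\tau\ge1$. Hence (\ref{mart}) gives $\P(\tau=P)\ge1/2$ and $\E W_\tau^2\le K$. Put
\[ v_k=v(x(k),f_{\eta(k)}),\qquad\Upsilon=\E\sum_{k<\tau}v_k^\alpha . \]
We shall obtain incompatible upper and lower bounds for $\Upsilon$.

For the upper bound, compare the loop on $[0,1]$ with the solution of (\ref{plant}) under the deterministic control $f_{\eta(0)}$. By (\ref{vb}), (\ref{shift}) and (\ref{loc}), we have $|v_1-\hat v|_2\le K\e_1(a_0+\varphi_0)$. Also $\hat v^\alpha\le2^{\alpha/2}v_1^\alpha+K|v_1-\hat v|^\alpha$. Thus (\ref{expand}) and the Markov property give
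\[
\E(v_{k+1}^\alpha|\F_k)\ge2^{\alpha/2}v_k^\alpha-K\e_1^\alpha(a_k+\varphi_k)^\alpha .
\]
By (\ref{vb}) and (\ref{cmp}), $v_k\le KW_k$. Summing over $k<\tau$ and using H\"older's inequality, we obtain
\begin{equation}\label{up}
\Upsilon\le K\E v_\tau^\alpha+K\e_1^\alpha P^{1-\alpha/2}\Sigma^{\alpha/2}\le K+KP\e^\alpha(M/P)^{\alpha/2}.
\end{equation}
By (\ref{lim}) the right side is $o(P\e^\alpha)$.

For the lower bound, take a smooth function $\psi_0\ge0$ with integral $1$ and support in $(0,0.01/J)$. Put $\psi=\chi(-d/ds)\psi_0$, so that $\int\psi(s)e^{As}ds=0$. For the control $f_\eta$, the mean $\bar x(t)$ in (\ref{v}) is the sum of a solution of $\dot x=Ax$ and of $\e\Re\sum_\nu c_\nu e^{s_\nu t}\eta_\nu\,g(s_\nu)b$. Hence
\[
\tilde f_\eta(t):=\int\psi(s)\,z^\top C_{j_0}\bar x(t+s)\,ds=\e\Re\sum_\nu\tilde c_\nu e^{s_\nu t}\eta_\nu,
\]
where
\[ \tilde c_\nu=c_\nu\chi(s_\nu)\,z^\top C_{j_0}g(s_\nu)b\int\psi_0(s)e^{s_\nu s}ds . \]
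By the choice of $J$ and $\psi_0$ we have $c\le|\tilde c_\nu|\le K$. So (\ref{shift}), (\ref{flat}) and (\ref{drift}) hold for $\tilde f$ as well. By (\ref{v}), $|\tilde f_\eta(t)|\le Kv(x,f_\eta)$ for $0\le t\le1$. Therefore
\begin{align*}
K\Upsilon&\ge\E\sum_{k<\tau}\int_k^{k+1}|\tilde f_{\eta(0)}+\tilde f_{\zeta(k)}|^\alpha dt\\
&\ge\tfrac12\P(\tau=P)\int_0^P|\tilde f_{\eta(0)}|^\alpha dt-\E\sum_{k<\tau}\int_k^{k+1}|\tilde f_{\zeta(k)}|^\alpha dt\\
&\ge P\e^\alpha(c-K\sigma^{\alpha/2}).
\end{align*}
If $\sigma$ is fixed sufficiently small, this contradicts (\ref{up}) for large $P$. So (\ref{act}) holds.

Now take $\mu=\theta^2\sigma/64$. For large $P$, (\ref{cycle}) and (\ref{act}) give
\[ \E\log(W_\tau/W_0)\ge\theta^2\sigma/32 \]
for every initial state with $W_0>0$. Fix such a $P$, and restart the construction at the successive stopping times $\tau_1<\tau_2<\cdots$. The increments of $\log W(\tau_k)$ have conditional means at least $\theta^2\sigma/32$. Their conditional second moments are bounded, because $\tau\le P$ and $|\log V|_2\le K_\theta$. By the strong law for martingales,
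\[ \liminf_{k\to\infty}k^{-1}\log W(\tau_k)\ge\theta^2\sigma/32\quad\mbox{a.s.} \]
Since $\tau_k\le kP$ and $W$ is a seminorm of $(x,\xi)$, we conclude that $L(\Delta)\ge\theta^2\sigma/(32P)>0$. Theorem~\ref{T1} is proved.

\medskip
\textbf{2.} We can now prove the main result.

\begin{theorem}\label{T2}
Suppose that (H) holds. For every $r>0$ the following conditions are equivalent:
\begin{itemize}
\item[(a)] the loop (\ref{plant}), (\ref{pert}) is almost surely stable for all $\Delta$ with $\|\Delta\|<r$;
\item[(b)] it is stable in the mean square for all $\Delta$ with $\|\Delta\|<r$.
\end{itemize}
They hold for some $r>0$ if and only if $A$ is a Hurwitz matrix and the equation
\begin{equation}\label{crit}
\Theta=I+\frac1{2\pi}\sum_j\int_{-\infty}^\infty C_j^\top g(i\lambda)^*\,\Theta\,g(i\lambda)C_j\,d\lambda
\end{equation}
has a positive definite solution. If $L<0\le\Lambda(2)$, there are perturbations of arbitrarily small norm with $L(\Delta)>0$.
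\end{theorem}

PROOF. A loop (\ref{plant}), (\ref{pert}), with a new input added to $u$ and with the output $y$, is again a system of the form (\ref{plant}). Closing it by a second perturbation amounts to adding the two perturbations.

We first check that this system satisfies (H). Modulo its controllable subspace, the term $bu$ disappears. The image of the $\xi$-space in this quotient is invariant and stable, and what remains is a quotient of $\R^n/X_c$. On its unobservable subspace we have $y=0$. The part of this subspace where $\xi=0$ lies in $X_o$, and the quotient by that part is governed by $\dot\xi=F\xi$. So (H) follows from (II).

Suppose that $A$ is Hurwitz and $\|\Delta\|$ is small. By the deterministic small gain theorem, the drift matrix of the loop is Hurwitz. The $x$-block of its resolvent is
\[ g_Q=g+gbQHg,\qquad Q=\Delta(I-Hgb\Delta)^{-1}. \]
Let $T_Q$ be the operator (\ref{T}) with $g_Q$ in place of $g$. The noise acts only in the $x$-block, so $T_Q$ has the same spectral radius as the operator (\ref{T}) of the loop. Clearly $T_Q\to T$ as $\|\Delta\|\to0$. By (III), if $\Lambda(2)<0$, then (b) holds for some $r>0$.

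Next we prove the last assertion of the theorem. If $\Lambda(2)>0$, it follows from Theorem~\ref{T1} with $p$ close to $2$. Let $L<0=\Lambda(2)$. It is enough to find $\Delta$ of arbitrarily small norm with $\Lambda(2,\Delta)>0$. For then either $L(\Delta)>0$, or Theorem~\ref{T1} applies to the loop.

By step a) of the preceding proof, we may assume that $u$ and $y$ are scalar, $\A b=\R^n$ and $X_o=0$. By (I) we have $\Lambda(1)<0$. Since $e^{At}=\E\Phi(t)$, the matrix $A$ is Hurwitz. The semigroup $R\mapsto\E\Phi(t)^\top R\Phi(t)$ preserves the cone of nonnegative matrices and has growth rate zero. By the Perron--Frobenius theorem for cones, it fixes a nonzero matrix $R\ge0$. Thus
\[ A^\top R+RA+\Theta_0=0,\qquad\Theta_0=\sum_jC_j^\top RC_j . \]
It follows that $R=(2\pi)^{-1}\int g^*\Theta_0g\,d\lambda$ and $T(\Theta_0)=\Theta_0\ne0$. The kernel of $R$ is preserved by $\Phi(t)$, so it is invariant by (IV). Hence $b^\top Rb>0$, and the rational function $b^\top g^*\Theta_0gb$ of $\lambda$ is positive almost everywhere.

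For small $\epsilon>0$ take
\[ Q(s)=\epsilon\Big(\frac{s-1}{s+1}\Big)^k,\qquad\Delta=\frac Q{1+QHgb}. \]
This $\Delta$ is stable and $\|\Delta\|\le2\epsilon$. As $k\to\infty$, the cross terms in $T_Q$ vanish by the Riemann--Lebesgue lemma. So $T_Q\to T+\epsilon^2T_1$, where
\[
T_1(\Theta)=\frac1{2\pi}\sum_j\int_{-\infty}^\infty(b^\top g^*\Theta gb)\,C_j^\top g^*H^\top HgC_j\,d\lambda .
\]
The matrices $T_1(\Theta_0)$ and $T(H^\top H)$ have the same kernel, so $T_1(\Theta_0)\ge cT(H^\top H)$. Expansion in iterated It\^o integrals gives
\[
\sum_{m\ge1}x^\top T^m(H^\top H)x=\sum_j\E\int_0^\infty|H\Phi(t)C_jx|^2dt\in[0,\infty].
\]
By (IV) and $X_o=0$, the right side vanishes only if all $C_jx=0$, and then $\Theta_0x=0$. Hence $\sum_{m=1}^{m_0}T^m(H^\top H)\ge c\Theta_0$ for some $m_0$. Both $T$ and $T_1$ preserve nonnegative matrices, so
\[
(T+\epsilon^2T_1)^{m_0}(\Theta_0)\ge\Theta_0+\epsilon^2\sum_{m=0}^{m_0-1}T^mT_1(\Theta_0)\ge(1+c\epsilon^2)\Theta_0 .
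\]
Thus the spectral radius of $T_Q$ exceeds one for large $k$. This remains true when a small positive multiple of the identity is subtracted from the drift matrix of the loop. By (III), $\Lambda(2,\Delta)>0$. The last assertion is proved.

By (I), (b) implies (a). Suppose that (a) holds and that $\Lambda(2,\Delta_0)\ge0$ for some $\Delta_0$ with $\|\Delta_0\|<r$. Apply the last assertion to the loop formed with $\Delta_0$. We get a perturbation $\Delta$ with $\|\Delta_0+\Delta\|<r$ and $L(\Delta_0+\Delta)>0$, contrary to (a). So (a) implies (b).

Finally, (b) holds for some $r>0$ exactly when $\Lambda(2)<0$. By (III), this is the stated condition on $A$ and (\ref{crit}). Theorem~\ref{T2} is proved.

\medskip
\textbf{3.} We now ask how large the order of a destabilizing perturbation must be. Let $L<0$, and put
\[
\kappa=\sup\{p>0:\Lambda(p)<0\}\in(0,\infty],
\]
\[
r_N=\inf\{\|\Delta\|:\ \Delta\mbox{ has order at most }N,\ L(\Delta)\ge0\}.
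\]
The number $\kappa$ is the stability index of the equation. It is the analogue of the tail exponent of Kesten (1973). By (I), $\Lambda(p)<0$ for $0<p<\kappa$ and $\Lambda(p)>0$ for $p>\kappa$.

\begin{theorem}\label{T3}
Suppose that (H) holds and $L<0$.
\begin{itemize}
\item[(a)] If $\kappa>2$, then $\inf_Nr_N>0$.
\item[(b)] If $1<\kappa\le2$, then $r_N>0$ for all $N$, $r_N\to0$, and
\[ \lim_{N\to\infty}\frac{\log r_N}{\log N}=\frac12-\frac1\kappa . \]
\item[(c)] If $\kappa<1$, then $r_N=0$ for all sufficiently large $N$.
\end{itemize}
\end{theorem}

PROOF. Assertion (a) and the relation $r_N\to0$ in (b) follow from Theorem~\ref{T2}. Assertion (c) is the second part of Theorem~\ref{T1}. For $\kappa<2$, the upper bound for the limit in (b) follows from Theorem~\ref{T1} on letting $p\downarrow\kappa$. For $\kappa=2$ it follows from $r_N\to0$.

For the lower bound we use the following consequence of the theorem of Coifman, Rubio de Francia and Semmes (1988). \emph{Let $1<p<\infty$, $\rho\ge1$ and $1/\rho>|1/p-1/2|$. Then a Fourier multiplier $m$ on $L^p(\R)$ has norm at most
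\[
K_{p,\rho}\Big(\sup|m|+\sup_{\lambda_0<\lambda_1<\cdots}\Big(\sum_k|m(\lambda_{k+1})-m(\lambda_k)|^\rho\Big)^{1/\rho}\Big).
\]}

Let $1<p<\kappa$, and let $\Delta$ have order at most $N$, where $N\ge1$. The real and imaginary parts of each entry of $\Delta(i\lambda)$ are rational functions of degree at most $2N$. Unless constant, they take each value at most $2N$ times. So each entry has total variation at most $8N\|\Delta\|$, while its increments are at most $2\|\Delta\|$. Hence the norm of $\Delta$ as an operator on $L^p$ is at most $KN^{1/\rho}\|\Delta\|$.

Write $\|x\|_t=(\E\int_0^t|x(s)|^pds)^{1/p}$. In the formula
\[ x(t)=\Phi(t)x(0)+\int_0^t\Phi(t,s)bu(s)\,ds \]
the matrix $\Phi(t,s)$ is independent of $u(s)$, and $|\Phi(t,s)|_p\le Ke^{-c(t-s)}$. The Minkowski and Young inequalities give
\[ \|x\|_t\le K|x(0)|+K\|u\|_t . \]
Since $\Delta$ is causal, the multiplier bound can be applied to each path on $[0,t]$. This gives
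\[ \|u\|_t\le K_\Delta|\xi(0)|+KN^{1/\rho}\|\Delta\|\,\|x\|_t . \]
Here $K$ does not depend on $\Delta$, $N$ or $t$, and $K_\Delta$ does not depend on $t$.

If $K^2N^{1/\rho}\|\Delta\|\le1/2$, it follows that $\E\int_0^\infty(|x|^p+|\xi|^p)dt<\infty$ for every initial state. By (I), $\Lambda(p,\Delta)<0$, and so $L(\Delta)<0$. Thus $r_N\ge cN^{-1/\rho}$. By choosing $p$ close to $\kappa$, we can take $1/\rho$ arbitrarily close to $1/\kappa-1/2$. Theorem~\ref{T3} is proved.

\medskip
EXAMPLE. Let $n=d=1$ and $b=H=1$, so that $dx=(Ax+u)dt+Cx\,dw$. Assume that $C\ne0$ and $L=A-C^2/2<0$. Then $\Lambda(p)=pL+p^2C^2/2$ and $\kappa=1-2A/C^2$. Constant feedback gives
\[ r_0=-A+C^2/2 . \]
On the other hand, $d\,\E x^2/dt=(2A+C^2)\E x^2+2\E\,xu$. Integrating this identity shows that the loop is stable in the mean square if $\|\Delta\|<-A-C^2/2$. Constant feedback shows that this bound cannot be improved. By Theorem~\ref{T2},
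\[ \lim_{N\to\infty}r_N=\max(0,\,-A-C^2/2). \]
So the noise enlarges the almost sure margin against constant perturbations, and for $A<0$ it reduces the almost sure margin against dynamic ones. For $A=-1$ and $C=2$, the paths decay at the exponential rate $3$ and $r_0=3$. Here $\kappa=3/2$, and $r_N=N^{-1/6+o(1)}$.

\begin{remark}
Suppose that $A$ is not a Hurwitz matrix but $L<0$, so that the system is stabilized by the It\^o noise. Under (H), Theorem~\ref{T2} shows that this stabilization has no margin against perturbations (\ref{pert}). If $A$ has an eigenvalue with positive real part, then $\Lambda(1)>0$, and perturbations of a fixed order suffice.
\end{remark}

\begin{remark}
Assumption (H) cannot be dropped. If $b=0$ and $L<0\le\Lambda(2)$, then condition (a) of Theorem~\ref{T2} holds for every $r$, and (b) holds for none.
\end{remark}

\begin{remark}
For $\kappa=1$, Theorem~\ref{T1} gives $r_N\le N^{-1/2+o(1)}$, and we do not decide whether $r_N$ is positive. We have not determined the factor $N^{o(1)}$ in Theorem~\ref{T3}(b), and we have not treated equations in which $u$ enters the diffusion coefficient.
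\end{remark}

\subsection*{References}

J.A.D.Appleby and X.Mao. Stochastic stabilisation of functional differential equations. {\em Systems Control Lett.} {\bf 54} (2005), 1069--1081.

L.Arnold. A formula connecting sample and moment stability of linear stochastic systems. {\em SIAM J. Appl. Math.} {\bf 44} (1984), 793--802.

J.Bourgain. Bounded orthogonal systems and the $\Lambda(p)$-set problem. {\em Acta Math.} {\bf 162} (1989), 227--245.

X.Cheng, Z.Liu and L.Zhang. Small perturbations may change the sign of Lyapunov exponents for linear SDEs. arXiv:2208.06546 (2022).

R.Coifman, J.L.Rubio de Francia and S.Semmes. Multiplicateurs de Fourier de $L^p(\R)$ et estimations quadratiques. {\em C. R. Acad. Sci. Paris S\'er. I Math.} {\bf 306} (1988), 351--354.

T.Damm. {\em Rational Matrix Equations in Stochastic Control.} Springer (2004).

B.Derrida and H.J.Hilhorst. Singular behaviour of certain infinite products of random $2\times2$ matrices. {\em J. Phys. A} {\bf 16} (1983), 2641--2654.

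N.Dokuchaev. A frequency criterion for the existence of an optimal control for It\^o equations. {\em Vestnik Leningrad Univ. Math.} {\bf 16} (1984), 41--47. Also arXiv:1101.0266.

D.Hinrichsen and A.J.Pritchard. Stochastic $H^\infty$. {\em SIAM J. Control Optim.} {\bf 36} (1998), 1504--1538.

H.Kesten. Random difference equations and renewal theory for products of random matrices. {\em Acta Math.} {\bf 131} (1973), 207--248.

R.Khasminskii. {\em Stochastic Stability of Differential Equations.} 2nd ed., Springer (2012).

F.Kozin. A survey of stability of stochastic systems. {\em Automatica} {\bf 5} (1969), 95--112.

M.V.Levit and V.A.Yakubovich. An algebraic criterion for stochastic stability of linear systems with a parametric perturbation of the white noise type. {\em Prikl. Mat. Mekh.} {\bf 36} (1972), 142--148.

R.H.Moldenhauer, D.Ne\v{s}i\'c, M.Granzotto, R.Postoyan and A.R.Teel. On robustness, input-to-state stability and backstepping for stochastic differential equations. arXiv:2607.09127 (2026).

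E.M.Nikishin. Resonance theorems and superlinear operators. {\em Russian Math. Surveys} {\bf 25} (1970), no. 6, 125--187.

R.S.Smith and B.Bamieh. Stochasticity in feedback loops: great expectations and guaranteed ruin. arXiv:1912.08267 (2019).

J.C.Willems and G.L.Blankenship. Frequency domain stability criteria for stochastic systems. {\em IEEE Trans. Automat. Control} {\bf 16} (1971), 292--299.

\end{document}
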